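\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\er}{\mathbf{e}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{rmk}[proposition]{Remark}
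\numberwithin{equation}{section}

\begin{document}

\title{The doubly exponential cost for the null-controllability of Stokes systems
with bounded couplings, and a failure of unique continuation in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies coupled Stokes systems in dimension two or three, with a localized
control in each equation, whose lower order couplings are bounded functions of time and
space. When the diffusion matrix is diagonalizable, we bound the cost of
null-controllability in time $T$ by $\exp(Ce^{CK}(1+1/T+M))$, where $K$ and $M$ are the
sizes of the first-order and zero-order couplings. This is much larger than the cost for
the heat equation. Our main result is that the growth in $K$ and the growth in $M$ are both
optimal, even for a single equation, if the control region is not dense. For small fixed
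$T$, the cost can exceed $e^{cM}$ with $K=0$, and it can exceed $\exp(e^{cK})$ with a
divergence-free drift and $M=K^2$. In dimension three we also construct a divergence-free
drift, lying in $L^q$ for every finite $q$, and a bounded matrix potential, for which the
Oseen system has a nonzero compactly supported stationary solution. Unique continuation
and approximate controllability then fail.
\end{abstract}

\section{Introduction}

The control of several coupled parabolic equations has been an active subject for two
decades, see the survey \cite{AKBGBdT11}. For Stokes equations with constant couplings, a
criterion of Kalman type was found in \cite{TdTWZ24}. Le Balc'h and de Teresa \cite{LBdT25}
then proved that, under this criterion, the cost of null-controllability in time $T$ is at
most $Ce^{C/T}$, as it is for one Stokes equation \cite{CSL16}. Later works treat Stokes
controls with fewer components \cite{CSFSS25} and, for heat systems, measurable control
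sets \cite{CLB26} and time-dependent matrices \cite{ABLL26}.

These works concern couplings which do not depend on the space variable. The couplings that
come from the linearization of a fluid model do depend on it, and for nonlinear problems
one needs to know how the cost grows with their size. For the heat equation with a drift
bounded by $K$ and a potential bounded by $M$, the cost is at most
\begin{equation}\label{eq:heat}
\exp\Big(C\big(1+1/T+M^{2/3}+TM+(1+T)K^2\big)\Big),
\end{equation}
see \cite{FCZ00,DFCGBZ02}. Duyckaerts, Zhang and Zuazua \cite{DZZ08} deduced from
Meshkov's construction \cite{Mes91} that the exponent $2/3$ is optimal for systems. For the
Stokes equations, Fabre and Lebeau \cite{FL96} proved unique continuation with a bounded
drift, and global Carleman estimates were obtained in \cite{FCGIP04,IPY09}. These estimates
are weaker than those for the heat equation. The drift is absorbed only by convexifying the
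weight, which uses its boundedness and leads to doubly exponential constants; see also
\cite{BCD16} for the stationary problem. The goal of this paper is to show that both
features belong to the equation and cannot be removed by a better method.

Let $\Omega\subset\R^N$, $N=2,3$, be a smooth bounded connected open set and let
$\omega\subset\Omega$ be open and nonempty. We consider $n\geq1$ velocities
$y=(y^{(1)},\dots,y^{(n)})$ and pressures $p=(p^{(1)},\dots,p^{(n)})$ satisfying
\begin{equation}\label{eq:system}
\left\{\begin{array}{ll}
\partial_t y+D(-\Delta y+\nabla p)+\sum_{k=1}^N\partial_{x_k}(B_ky)+Qy=v1_\omega
 &\text{in }(0,T)\times\Omega,\\
\dive y^{(i)}=0\quad(1\leq i\leq n)&\text{in }(0,T)\times\Omega,\\
y=0&\text{on }(0,T)\times\partial\Omega,\\
y(0,\cdot)=y_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
The constant matrix $D=(d_{i,j})\in\R^{n\times n}$ acts on the upper index and satisfies
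$\langle DX,X\rangle>0$ for $X\neq0$. The couplings $B_k$ and $Q$ belong to
$L^\infty((0,T)\times\Omega;\R^{nN\times nN})$, and we put
$\norm{B}_\infty=\sum_k\norm{B_k}_\infty$. Every equation is controlled, so there is no
algebraic obstruction of Kalman type. For $n=1$, this class contains the Oseen system with
a potential,
\begin{equation}\label{eq:oseen}
\partial_ty-\Delta y+(b\cdot\nabla)y+Qy+\nabla p=v1_\omega,\qquad \dive y=\dive b=0,
\qquad y_{|\partial\Omega}=0.
\end{equation}

Let $\mathcal H$ be the space of divergence-free fields in $L^2(\Omega)^N$ that are tangent
to $\partial\Omega$. For $y_0\in\mathcal H^n$ and $v\in L^2((0,T)\times\omega)^{nN}$,
system \eqref{eq:system} has a unique weak solution in
$C([0,T];\mathcal H^n)\cap L^2(0,T;H^1_0)$.

\begin{definition}
The cost $\cost(T)\in[0,+\infty]$ of \eqref{eq:system} is the infimum of the constants $C$
such that every $y_0\in\mathcal H^n$ can be driven to $y(T,\cdot)=0$ by a control
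satisfying $\norm{v}_{L^2}\leq C\norm{y_0}_{L^2}$.
\end{definition}

We have two main results. The first one determines the growth of the cost.

\begin{theorem}\label{th:cost}
There exist $c,C,T_0>0$, depending only on $\Omega$, $\omega$ and $D$, with the following
properties.
\begin{enumerate}[label=(\roman*)]
\item Assume that $D$ is diagonalizable over $\CC$. If $\norm{B}_\infty\leq K$ and
$\norm{Q}_\infty\leq M$, then
\begin{equation}\label{eq:upper}
\cost(T)\leq\exp\Big(Ce^{CK}\big(1+1/T+M\big)\Big)\qquad\forall T>0.
\end{equation}
\item Assume that $\Omega\setminus\overline\omega\neq\emptyset$. For every $M\geq C$ there
is a time-independent $Q$ with $\norm{Q}_\infty\leq M$ such that, for $B=0$,
\[
\cost(T)\geq e^{cM}\qquad\forall T\in(0,T_0].
\]
\item Assume that $\Omega\setminus\overline\omega\neq\emptyset$. For every $K\geq C$ there
are time-independent couplings with $\norm{B}_\infty\leq K$ and $\norm{Q}_\infty\leq K^2$,
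whose first-order part is $D(b\cdot\nabla)y$ with $\dive b=0$, such that
\[
\cost(T)\geq\exp\big(e^{cK}\big)\qquad\forall T\in(0,1].
\]
\end{enumerate}
\end{theorem}

The second one shows that, in dimension three, no weaker Lebesgue norm of the drift can
replace the $L^\infty$ norm.

\begin{theorem}\label{th:Lq}
Let $N=3$ and $\Omega\setminus\overline\omega\neq\emptyset$. There exist a divergence-free
field $b\in\bigcap_{q<\infty}L^q(\Omega)^3$ and a matrix
$Q\in L^\infty(\Omega)^{3\times3}$, both independent of time, such that \eqref{eq:oseen} is
neither null-controllable nor approximately controllable at any time $T>0$.
\end{theorem}

The negative statements come from the following stationary result.

\begin{theorem}\label{th:stationary}
In each of the three cases below, there exist real $u\in C^1(\R^N)^N$, $u\not\equiv0$,
$p\in C^0(\R^N)$, $V\in L^\infty(\R^N)^{N\times N}$ and a real vector field $b$ such that
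\begin{equation}\label{eq:stationary}
-\Delta u+\nabla p+(b\cdot\nabla)u+Vu=0,\qquad\dive u=\dive b=0\qquad\text{in }\R^N.
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item $N=2$ or $3$, $b=0$, and $|u|+|\nabla u|+|p|\leq C\exp(-|x|^2/2)$.
\item $N=2$ or $3$, $b$ is bounded, and $|u|+|\nabla u|+|p|\leq C\exp(-e^{|x|}/2)$.
\item $N=3$, $b\in L^q(\R^3)^3$ for every $q<\infty$, and $u$, $p$ vanish for $|x|\geq1$.
\end{enumerate}
\end{theorem}

These results compare with the earlier ones as follows.
\begin{enumerate}
\item The law \eqref{eq:heat} is false for the Stokes equations. The term $M^{2/3}$ becomes
$M$, and the term $K^2$ becomes exponential in $K$.
\item For fully controlled systems with diagonalizable $D$, estimate \eqref{eq:upper}
extends the rate $e^{C/T}$ of \cite{CSL16,LBdT25} to all bounded couplings. The Carleman
estimate of \cite{FCGIP04} gives $e^{C/T^4}$, see the discussion in \cite{CSFSS25}.
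\item For the Laplacian, unique continuation from open sets holds with a drift in
$L^N_{\mathrm{loc}}$ and a bounded potential, by Wolff's theorem \cite{Wol92}. By case (c),
the three-dimensional Stokes operator has no such property for any finite exponent, even
for divergence-free drifts.
\item Meshkov's decay rate $\exp(-c|x|^{4/3})$ is replaced by a Gaussian rate. The rates in
(a) and (b) are the fastest possible up to constants, see Remark \ref{rmk:decay}. Lower
bounds close to Gaussian are known for the stationary Navier--Stokes equations
\cite{LUW11}.
\item Our examples have limitations. They all contain a bounded matrix potential; in
\eqref{eq:stationary} this is forced by the energy identity. The drifts oscillate rapidly,
and we do not claim that they solve the Navier--Stokes equations. We do not know whether
Theorem \ref{th:Lq} holds for $N=2$.
\end{enumerate}

Let us describe the mechanism. Take an exponential solution of frequency $\tau$ and
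localize it at a scale $\ell\gg1/\tau$. For the Laplacian, this creates an error of
relative size $\tau/\ell$. The Stokes operator has double complex characteristics, like a
parabolic system whose diffusion matrix has a Jordan block of size two. The pressure
absorbs the leading error and only $\ell^{-2}$ remains. A drift of size $1/(\tau\ell^2)$
cancels this remainder, and this allows the decay rate to grow exponentially with the
distance. In dimension three, a wave can also be cut off almost for free in the direction
orthogonal to its decay and to its oscillation. We use this to confine the large values of
the drift to a very thin grid.

The gluing of modes of increasing frequency goes back to Pli\'s \cite{Pli63} and Meshkov
\cite{Mes91}. Related constructions are those of Wolff \cite{Wol94} for singular drifts, of
Filonov and Krymskii \cite{FK23} for real potentials on cylinders, and of Krymskii, Logunov
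and Pagano \cite{KLP25}, who obtain doubly exponential decay from variable leading
coefficients. The proof of \eqref{eq:upper} follows the vorticity method of \cite{IPY09}.
Boundary terms are absorbed by a global energy estimate, as in \cite{CG09}, and we conclude
by the telescoping argument of \cite{Mil10}. The rate $e^{C/T}$ is preserved by an
additional convexification of the weight in a boundary layer.

The paper is organized as follows. In Section \ref{sec:lower} we prove Theorem
\ref{th:stationary} and deduce the negative results. Section \ref{sec:upper} contains the
proof of the upper bound \eqref{eq:upper}.

\section{Rapidly decaying solutions and lower bounds for the cost}\label{sec:lower}

We write $r=|x|$ and $\er=x/r$. The dot product is extended bilinearly to $\CC^N$. To each
case of Theorem \ref{th:stationary} we attach a function $\Phi(r)$, defined for
$r<r_\infty$, and we set $\tau=-\Phi'$ and $\ell^{-2}=-\Phi''-\Phi'/r$:
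\[
\begin{array}{llll}
\text{(a)}&\Phi=-r^2,&r_\infty=+\infty,&\ell^{-2}=4,\\
\text{(b)}&\Phi=-e^r,&r_\infty=+\infty,&\ell^{-2}\asymp\tau,\\
\text{(c)}&\Phi=-e^{1/(1-r)},&r_\infty=1,&\ell^{-2}\asymp\tau(\log\tau)^2.
\end{array}
\]
We work in a shell $\{r_0<r<r_\infty\}$, with $r_0$ as close to $r_\infty$ as needed. There
$\tau$ is large, $\tau\ell\geq\tau^{2/5}$, the function $e^\Phi$ decays faster than every
power of $\tau$, and
\begin{equation}\label{eq:Phi}
\nabla\Phi=-\tau\er,\qquad|\nabla^j\Phi|\leq C_j\ell^{-2}(\tau\ell^2)^{2-j}\quad(j\geq2).
\end{equation}
On a ball of radius $R\ell$ with $R\ll\tau\ell$, the relative variations of $\tau$, $\ell$,
$r$ and $\er$ are $O(R/(\tau\ell))$.

The \emph{residual} of a triple $(u,p,b)$ is $f=-\Delta u+\nabla p+(b\cdot\nabla)u$. Our
aim is to find a smooth triple on $\{r<r_\infty\}$, with $\dive u=\dive b=0$, such that
$|f|\leq C|u|$ and
\begin{equation}\label{eq:decay}
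|u|+|\nabla u|+|p|\leq C\tau^Ce^\Phi\qquad\text{for $r$ close to $r_\infty$}.
\end{equation}
Then \eqref{eq:stationary} holds in $\{r<r_\infty\}$ with $V=-f\otimes u/|u|^2$ where
$u\neq0$, and $V=0$ elsewhere.

\begin{rmk}\label{rmk:zeros}
Suppose that $u(x_0)=0$ and that $\nabla u(x_0)$ is invertible. Add to $p$ a smooth
function, supported near $x_0$, whose gradient at $x_0$ is $-f(x_0)$. The new residual is
$O(|x-x_0|)$, so it is bounded by $C|u|$ near $x_0$. Finitely many nondegenerate zeros are
therefore harmless.
\end{rmk}

\subsection{Cancelling a residual by a divergence-free drift}

Let $\mathcal O$ be an open subset of the shell. We write $a\in\Sym^s$ if
$|\partial^\alpha a|\leq C_\alpha\tau^{s+2|\alpha|/3}$ for every $\alpha$. For a family of
functions, the constants are required to be uniform.

\begin{definition}\label{def:waves}
A \emph{system of waves} on $\mathcal O$ is a family $(U_\nu,S_\nu,\theta_\nu,a_\nu)$ whose
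indices come in opposite pairs $\nu\neq-\nu$. The open sets $U_\nu=U_{-\nu}$ are locally
finite, with bounded overlap. The real phase $S_\nu=-S_{-\nu}$ is smooth on $U_\nu$ modulo
$2\pi$. The direction $\theta_\nu=-\theta_{-\nu}$ is a unit field on $U_\nu$ orthogonal to
$\er$. The amplitude $a_\nu=\overline{a_{-\nu}}\in C^\infty(\mathcal O)$ has its support,
relative to $\mathcal O$, in $U_\nu$. With $\zeta_\nu=-\er+i\theta_\nu$, we require the
following.
\begin{enumerate}[label=(W\arabic*)]
\item $|\partial^\alpha a_\nu|+|\partial^\alpha\theta_\nu|\leq C_\alpha\tau^{3|\alpha|/5}$
and $\tau^{-1}\nabla S_\nu-\theta_\nu\in\Sym^{-1/3}$.
\item The Hermitian matrix $\Gamma=\sum_\nu|a_\nu|^2\zeta_\nu\otimes\overline{\zeta_\nu}$
satisfies $\Gamma\geq c\tau^{-1/15}I$ on $\mathcal O$.
\item If $2\leq l\leq20$ and no two of the indices $\nu_1,\dots,\nu_l$ are opposite
(repetitions are allowed), then $\theta=\theta_{\nu_1}+\dots+\theta_{\nu_l}$ satisfies
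$|\theta|\geq c$ and $\big||\theta|-1\big|\geq c$ on $U_{\nu_1}\cap\dots\cap U_{\nu_l}$.
\end{enumerate}
We put $W=(\sum_\nu|a_\nu|^2)^{1/2}$. By (W1) and (W2), $c\tau^{-1/30}\leq W\leq C$.
\end{definition}

By (W3), the directions present at a given point are uniformly separated. If $N=3$, any
three of the $\zeta_\nu$ are then uniformly independent, because three distinct points of a
circle are not aligned. In that case (W2) holds as soon as, at each point, two different
pairs $\pm\nu$ satisfy $|a_\nu|\geq c\tau^{-1/30}$.

\begin{proposition}\label{prop:drift}
Consider a system of waves on $\mathcal O$ and a real smooth pair $(u_0,p_0)$ with
$\dive u_0=0$, such that
\begin{equation}\label{eq:ansatz}
u_0=e^\Phi\sum_\nu(a_\nu\zeta_\nu+a'_\nu)e^{iS_\nu},\qquad
-\Delta u_0+\nabla p_0=\tau e^\Phi\sum_\nu F_\nu e^{iS_\nu}.
\end{equation}
Assume that $a_\nu'\in\Sym^{-1/3}$ and $F_\nu\in\Sym^{1/30}$ are supported in $U_\nu$, and
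that $F_\nu$ takes its values in the complex span of $\er$ and $\theta_\nu$. Then there is a
real smooth triple $(u,p,b)$, with residual $f$, such that
\begin{equation}\label{eq:driftbound}
|f|\leq CWe^\Phi,\qquad|b|\leq C\Big(1+W^{-1}\sum_\nu|F_\nu|\Big),
\end{equation}
and $\tau|u-u_0|+|\nabla(u-u_0)|+|p-p_0|\leq C\tau^{1/10}e^\Phi$. The fields $u-u_0$ and $b$
are divergences of antisymmetric matrix fields, the one for $b$ being $O(\tau^{-9/10})$. All
the corrections are supported in the union of the supports of the $F_\nu$.
\end{proposition}

\begin{proof}
For a list $k=(\nu_1,\dots,\nu_l)$ without opposite indices, let $S_k$ and $\theta_k$ be the
sums of the corresponding phases and directions, and let $\zeta_k=-\er+i\theta_k$. A
\emph{sum of order $s$} is a real expression $\sum_kA_ke^{iS_k}$, over lists of bounded
length, where $A_k\in\Sym^s$ is supported in $U_{\nu_1}\cap\dots\cap U_{\nu_l}$. Orders add
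under multiplication. By (W1), if $A\in\Sym^s$,
\begin{equation}\label{eq:rule}
\nabla\big(Ae^{\Phi+iS_k}\big)=\tau\big(A\zeta_k+A'\big)e^{\Phi+iS_k},
\qquad A'\in\Sym^{s-1/3}.
\end{equation}
The same rule holds without $e^\Phi$, with $i\theta_k$ in place of $\zeta_k$.

If $A\cdot\zeta_k=0$, the row divergence of the antisymmetric matrix
\[
\tau^{-1}|\zeta_k|^{-2}\big(A\otimes\overline{\zeta_k}-\overline{\zeta_k}\otimes A\big)
e^{\Phi+iS_k}
\]
is divergence-free, and equals $(A+A')e^{\Phi+iS_k}$ with $A'\in\Sym^{s-1/3}$. The same
construction applies to $Ae^{iS_k}$ when $A\cdot\theta_k=0$ and $k$ has length two, since
$|\theta_k|\geq c$. All velocities and drifts below are made divergence-free in this way.
Each correction is added together with its complex conjugate.

\medskip\noindent\textbf{Step 1: lists of length different from one.}
For such a list, $\zeta_k\cdot\zeta_k=1-|\theta_k|^2$ is bounded away from zero by (W3).
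Given $F\in\Sym^s$, write $F=\gamma\zeta_k+F'$ with $F'\cdot\zeta_k=0$ and
$\gamma,F'\in\Sym^s$. The velocity $\tau^{-1}(\zeta_k\cdot\zeta_k)^{-1}F'e^{\Phi+iS_k}$ and
the pressure $-\gamma e^{\Phi+iS_k}$ cancel the term $\tau Fe^{\Phi+iS_k}$ of a residual,
up to a term of the same form with coefficient in $\Sym^{s-1/3}$.

\medskip\noindent\textbf{Step 2: lists of length one.}
For $j\neq\nu$, define a vector $d_{\nu j}\in\Sym^0$ on $U_\nu\cap U_j$ as follows. If
$j=-\nu$, take $d_{\nu j}=-\er$. Otherwise $N=3$, and $d_{\nu j}$ is the solution of
\[
d_{\nu j}\cdot\zeta_j=d_{\nu j}\cdot\zeta_\nu=1,\qquad d_{\nu j}\cdot\zeta_{-\nu}=0.
\]
In both cases $d_{\nu j}\cdot\zeta_j=1$ and $d_{\nu j}\cdot(\theta_\nu-\theta_j)=0$. Hence
$\beta d_{\nu j}e^{i(S_\nu-S_j)}$ is an admissible drift for any scalar symbol $\beta$
supported in $U_\nu\cap U_j$. The leading part of its action on $u_0$ is
\[
\tau e^\Phi\beta\sum_l(d_{\nu j}\cdot\zeta_l)\,a_l\zeta_l\,e^{i(S_\nu-S_j+S_l)}.
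\]
The list $(\nu,-j,l)$ reduces to length one only if $l=j$ or $l=-\nu$. By the choice of
$d_{\nu j}$, the only term of length one is therefore
$\tau\beta a_j\zeta_je^{\Phi+iS_\nu}$. For $j=\nu$, the same term is produced by the
pressure $\beta a_\nu e^{\Phi+iS_\nu}$.

Consequently, to cancel $\tau Fe^{\Phi+iS_\nu}$ at leading order, modulo terms covered by
Step 1, it suffices to write
\begin{equation}\label{eq:decomp}
-F=\gamma\zeta_\nu+\sum_j\beta_ja_j\zeta_j.
\end{equation}
One can always take $\gamma=0$ and
$\beta_j=-\overline{a_j}\,\overline{\zeta_j}\cdot\Gamma^{-1}F$. If
$F=\gamma_1\er+\gamma_2\zeta_\nu$, there is a second choice, because
$\sum_j|a_j|^2\zeta_j=-W^2\er$:
\begin{equation}\label{eq:goodchoice}
\gamma=-\gamma_2,\qquad\beta_j=\gamma_1\overline{a_j}\,W^{-2},\qquad
\text{so that}\quad|\beta_j|\leq C|F|/W.
\end{equation}
Since $3/5+1/15=2/3$, conditions (W1) and (W2) give $\Gamma^{-1},W^{-2}\in\Sym^{1/15}$.
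With either choice, $F\in\Sym^s$ gives $\beta_j\in\Sym^{s+1/15}$.

\medskip\noindent\textbf{Step 3: iteration.}
Suppose that $b$ is a sum of order $1/10$, that $e^{-\Phi}(u-u_0)$ is a sum of order
$-9/10$, and that $\tau^{-1}e^{-\Phi}f$ is a sum of order $s\leq1/30$. This holds for
$(u_0,p_0,0)$ with $s=1/30$. Apply Step 2 to each pair $\pm\nu$, and then Step 1. This adds
to $b$ and to $e^{-\Phi}p$ sums of order $s+1/15$, and to $e^{-\Phi}u$ a sum of order
$s+1/15-1$.

The new residual has three sources: the remainders in \eqref{eq:rule} and in the
divergence-free corrections; the new drift acting on
$u-e^\Phi\sum a_\nu\zeta_\nu e^{iS_\nu}$; and the whole drift acting on the new velocity.
After division by $\tau e^\Phi$, the first two have order $s+1/15-1/3$ and the third has
order $s+1/15-9/10$. So $s$ is replaced by $s-4/15$.

We do this five times. The drift only involves lists of length two, so all lists have
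length at most $13$. At the end $|f|\leq C\tau^{-3/10}e^\Phi\leq CWe^\Phi$. In the first
round we use \eqref{eq:goodchoice}. Apart from the leading terms of that round, all the
terms of $b$ have negative order, and \eqref{eq:driftbound} follows.
\end{proof}

\subsection{The two-dimensional case}

\begin{proof}[Proof of Theorem \ref{th:stationary}, (a) and (b), for $N=2$]
We use polar coordinates $(r,\vartheta)$. Let $H$ be a multiple of
$r^{-m}\cos m\vartheta$, and let $H^*$ be the multiple of $r^{-m}\sin m\vartheta$ such that
$\nabla H^*=\nabla^\perp H$. For a function $\chi=\chi(r^2)$ we have
$\Delta(\chi H)=\Lambda H$ with $\Lambda=4(r^2\chi''+(1-m)\chi')$. Hence
\begin{equation}\label{eq:2d}
-\Delta\nabla^\perp(\chi H)+\nabla(\Lambda H^*)=H^*\nabla\Lambda-H\nabla^\perp\Lambda.
\end{equation}
The right-hand side vanishes wherever $\chi$ is an affine function of $r^2$.

Define $r_{j+1}=r_j+\ell(r_j)$ for $j\geq0$, and
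\[
m_j=\lfloor r_j\tau(r_j)\rfloor,\qquad
H_j=\tau(r_j)^{-1}e^{\Phi(r_j)}(r/r_j)^{-m_j}\cos m_j\vartheta.
\]
By \eqref{eq:Phi}, for $|r-r_j|\leq3\ell(r_j)$ the function
$\Phi(r_j)-m_j\log(r/r_j)-\Phi(r)$ is bounded, and its derivatives of order $l$ are
$O(\ell^{-l})$. Moreover $|m_{j+1}-m_j|\leq Cr_j/\ell(r_j)$.

Let $\chi_j$ be continuous, affine in $r^2$ between consecutive radii, equal to $1$ at $r_j$
and to $0$ at the other radii. Fix a small $\varepsilon>0$. For $l\geq1$, smooth the corner
of $\chi_j$ at $r_l$ by interpolating between the two affine pieces in
$|r-r_l|\leq\varepsilon\ell(r_l)$. Set
\[
u_0=\sum_j\nabla^\perp(\chi_jH_j),\qquad p_0=\sum_j\Lambda_jH_j^*.
\]
This pair satisfies \eqref{eq:decay}. By \eqref{eq:2d}, its residual is supported in the
disjoint annuli $U_j=\{|r-r_j|<2\varepsilon\ell(r_j)\}$, $j\geq1$, away from their
boundaries.

On $U_j$ we have $\chi_j=1+O(\varepsilon)$ and $\chi_{j\pm1}=O(\varepsilon)$, while the
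other $\chi_l$ vanish. Take $S_j=m_j\vartheta$ and $\theta_j=\er^\perp$, and include the
factors $e^{i(m_{j\pm1}-m_j)\vartheta}$ in the amplitudes. Note that $\zeta_j^\perp$ is a
unimodular multiple of $\zeta_j$. If $\varepsilon$ is small enough, we obtain
\eqref{eq:ansatz} for a system of waves on $\bigcup U_j$, with one pair of indices on each
annulus, and
\[
|a_j|\asymp1,\qquad|\partial^\alpha a_j|\leq C_\alpha\ell^{-|\alpha|},\qquad
|\partial^\alpha F_j|\leq C_\alpha\tau^{-1}\ell^{-2-|\alpha|}.
\]
The last bound holds because $\Lambda_j=O(\tau/\ell)$ varies at scale $\ell$. Since
$|\Re(z\zeta_j)|=|z|$ for $z\in\CC$, we have $|u_0|\geq ce^\Phi$ on $U_j$.

In case (a) the residual is $O(e^\Phi)$, and we take $(u,p,b)=(u_0,p_0,0)$. In case (b) we
have $F_j\in\Sym^0$, and Proposition \ref{prop:drift} gives a triple with $b$ bounded. In
both cases $|u|\geq ce^\Phi$ on every $U_j$, and $|f|\leq C|u|$ for $r\geq r_1$.

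It remains to fill the disc $\{r\leq r_1\}$. We extend smoothly $p$ and the stream functions
of $u$ and $b$. Let $\chi$ be equal to $1$ near the disc and compactly supported in its
union with $U_1$. Add $\nabla^\perp(\chi\,h\cdot x)$ to $u$, where $h\in\R^2$ is so small
that no zero is created in $U_1$. On the disc this adds a constant vector. By Sard's
theorem, $h$ can be chosen so that the zeros in the disc are nondegenerate, hence finite in
number. Remark \ref{rmk:zeros} concludes the proof.
\end{proof}

\subsection{The zeros of the velocity in dimension three}

In dimension three several waves interfere, and we do not locate the zeros of their sum. We
remove the residual from the whole set where the velocity is small.

\begin{proposition}\label{prop:zeros}
Let $N=3$ and consider a system of waves on the whole shell. Let $(u,p,b)$ be a real smooth
triple on the shell, where $u$ and $b$ are curls. Assume \eqref{eq:decay} and
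\[
\Big|u-e^\Phi\sum_\nu a_\nu\zeta_\nu e^{iS_\nu}\Big|\leq C\tau^{-1/3}e^\Phi,\qquad
|b|\leq C\tau^{1/2},\qquad|f|\leq CWe^\Phi.
\]
Then there is a real smooth triple $(\hat u,\hat p,\hat b)$ on $\{r<r_\infty\}$ which
satisfies \eqref{eq:decay} and whose residual is bounded by $C|\hat u|$. Moreover
$\hat u\not\equiv0$, $\dive\hat u=\dive\hat b=0$, and $\hat b=b$ for $r$ close to
$r_\infty$.
\end{proposition}

\begin{proof}
By cutting off $p$ and the vector potentials of $u$ and $b$ near $r=r_0$, we may assume that
the triple is smooth on $\{r<r_\infty\}$.

\medskip\noindent\textbf{Step 1: the velocity is rarely small.}
On the ball $B(x,2/\tau(x))$, the amplitudes vary by $O(\tau^{-2/5})=o(W)$. So, as
$|x|\to r_\infty$, the radial component of $u/(We^\Phi)$ at the point $x+z/\tau(x)$,
$|z|\leq2$, is
\[
\sum_\nu\alpha_\nu e^{i\theta_\nu(x)\cdot z}+o(1),\qquad\sum_\nu|\alpha_\nu|^2=1.
\]
These trigonometric polynomials have a bounded number of separated unit frequencies. They
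belong to a compact family of nonzero real-analytic functions. Hence the measure of the set
where such a polynomial has modulus at most $3\eta$ tends to zero with $\eta$, uniformly in
the family. Given $\varepsilon>0$, we can thus choose $\eta>0$ and then $r_1<r_\infty$ so
that
\begin{equation}\label{eq:thin}
Z=\{r\geq r_1,\ |u|\leq2\eta We^\Phi\}\quad\text{satisfies}\quad
\tau(x)^3\,|Z\cap B(x,2/\tau(x))|\leq\varepsilon
\end{equation}
for every $x$ in the shell. Fix $r_2\in(r_1,r_\infty)$ and a smooth function
$0\leq\sigma\leq1$, supported in $Z$ and equal to $1$ on
$\{r\geq r_2,\ |u|\leq\eta We^\Phi\}$.

\medskip\noindent\textbf{Step 2: a linear correction.}
Let $\chi\in C_c^\infty(B(0,1))$ be equal to $1$ near $0$. For a vector field $g$ supported
in $Z$, define
\[
\mathcal Eg(x)=-\frac1{8\pi}\int|x-x'|\,\chi\big(\tau(x')(x-x')\big)g(x')\,dx',\qquad
w=\curl\curl\mathcal Eg,\qquad q=\Delta\dive\mathcal Eg.
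\]
Then $\dive w=0$ and $-\Delta w+\nabla q=\Delta^2\mathcal Eg=g+\mathcal Rg$. The kernel of
$\mathcal R$ is smooth, bounded by $C\tau^3$, and supported in $|x-x'|\leq1/\tau(x')$. Put
$\mathcal Tg=\mathcal Rg+(b\cdot\nabla)w$.

Let $\rho$ be either of the weights $We^\Phi$ and $e^{-\Phi}$. Both vary by a bounded factor
on balls of radius $2/\tau$. If $|g|\leq\rho$, then by \eqref{eq:thin}
\begin{equation}\label{eq:parametrix}
\tau^2|w|+\tau|\nabla w|+\tau|q|\leq C\rho,\qquad
|\mathcal Tg|\leq C(\varepsilon+\tau^{-1/2})\rho\leq\rho/2,
\end{equation}
provided $\varepsilon$ is small and $r_1$ is close to $r_\infty$. So, for a smooth field
$f_1$ which is $O(\rho)$ on $Z$, the equation $g=-\sigma(f_1+\mathcal Tg)$ is solved by a
Neumann series. Denote by $w[f_1]$ and $q[f_1]$ the corresponding velocity and pressure.
They depend linearly on $f_1$. They are smooth, because $\mathcal Eg$ solves a system with
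principal part $\Delta^2$, smooth coefficients and a smooth right-hand side. Adding them to
a triple with drift $b$ and residual $f_1$ changes the residual into
\begin{equation}\label{eq:newres}
f_1+g+\mathcal Tg=(1-\sigma)(f_1+\mathcal Tg).
\end{equation}
Taking $r_1$ closer to $r_\infty$ if necessary, we also have $|w[f]|\leq\eta We^\Phi/4$.

\medskip\noindent\textbf{Step 3: the central ball.}
Let $r_3\in(r_2,r_\infty)$, and let $\chi_3$ be a radial cutoff which goes from $1$ to $0$
between $r_3$ and $r_3+1/\tau(r_3)$. For $h\in\R^3$, the field
$v_h=\frac12\curl(\chi_3\,h\times x)$ equals $h$ on $\{r\leq r_3\}$. Its residual
$f_h=-\Delta v_h+(b\cdot\nabla)v_h$ is supported in the transition layer and is bounded by
$C\tau^C|h|$. Hence $|f_h|\leq o(1)|h|e^{-\Phi}$ as $r_3\to r_\infty$. By Step 2 with
$\rho=e^{-\Phi}$, we can fix $r_3$ so that $|w[f_h]|\leq|h|/2$ near $\{r\leq r_2\}$. There
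$v_h+w[f_h]=A(x)h$, with $A$ smooth and invertible. Set
\[
\hat u=u+v_h+w[f+f_h],\qquad\hat p=p+q[f+f_h],\qquad\hat b=b.
\]
By Step 2 with $\rho=We^\Phi$, this triple satisfies \eqref{eq:decay}, and
$|\hat u-u|\leq\eta We^\Phi/2$ on $\{r\geq r_2\}$ if $h$ is small. On this set the residual
\eqref{eq:newres} is $O(We^\Phi)$, and it vanishes unless $|u|>\eta We^\Phi$. So it is
bounded by $C|\hat u|$.

Finally, choose the small vector $h$ so that $-h$ is a regular value of $A^{-1}(u+w[f])$.
The zeros of $\hat u$ in $\{r\leq r_2\}$ are then nondegenerate. The residual already
vanishes at those on the sphere $r=r_2$, and we apply Remark \ref{rmk:zeros} to the others.
\end{proof}

\subsection{The three-dimensional case with bounded coefficients}

Let $R=1$ in cases (a) and (b), and $R=\tau^{1/25}$ in case (c). The radius $R\ell$ varies
slowly. So the shell is covered by balls $B(x_l,R_l\ell_l)$ such that each doubled ball
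meets a bounded number of the other doubled balls. Here and below, an index on $R$, $\ell$
or $\tau$ means evaluation at the center. We list each doubled ball four times, and we choose
for each entry of the list a unit vector $\xi_l\perp x_l$. Let $\theta_l(x)$ be the
normalized projection of $\xi_l$ on the plane $x^\perp$. We regard this plane as a complex
line, in which multiplication by $i$ is the rotation $\er\times\cdot$.

\begin{lemma}\label{lem:directions}
The vectors $\xi_l$ can be chosen so that the following holds for some $c>0$. Let
$\theta=\sum g_l\theta_l(x)$ be a nontrivial combination over the entries containing $x$,
with $g_l\in\Z+i\Z$ and $|g_l|\leq20$. Then $|\theta|\geq c$. Moreover
$\big||\theta|-1\big|\geq c$, unless the combination has a single term and $|g_l|=1$.
\end{lemma}

\begin{proof}
Split the list into a bounded number of classes of disjoint balls, and treat the classes one
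after the other. Suppose that the conclusion holds with a constant $c'$ for the previous
classes, and take a ball of the next class. The new combinations are $g\theta_l+\theta'$,
where $g\neq0$ and $\theta'$ involves only previous classes. If $\theta'$ has no term, there
is nothing to prove. Otherwise $c'\leq|\theta'|\leq C$. There is a bounded number of pairs
$(g,\theta')$, and each $\theta'$ is constant on its domain up to $o(1)$ as
$r_0\to r_\infty$. We have
\[
|g\xi+\theta'|^2=|g|^2+|\theta'|^2+2|g||\theta'|\cos\phi,
\]
where $\phi$ is the angle between $g\xi$ and $\theta'$. So the set of unit vectors $\xi$ for
which $|g\xi+\theta'|$ is within $2c$ of $0$ or of $1$ has a measure that tends to zero with
$c$, uniformly. For $c$ small, we choose $\xi_l$ outside all these sets. The final constant
$c$ does not depend on $r_0$, which is fixed last.
\end{proof}

Each of our waves lives on a doubled ball $U_\nu$ with center $x_\nu$. Its phase is
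$S_\nu=\tau_\nu\xi_\nu\cdot x$, and its direction $\theta_\nu$ is the normalized projection
of $\xi_\nu$. Up to sign, $\xi_\nu$ is one of the chosen vectors or its rotation by a right
angle around $x_\nu$, and none of these is used twice. By Lemma \ref{lem:directions}, (W3)
holds. The conditions of (W1) on $S_\nu$ and $\theta_\nu$ hold because
$R/(\tau\ell)\leq\tau^{-1/3}$.

Given amplitudes $a_\nu\in C_c^\infty(U_\nu)$ satisfying (W1), we set
\[
G=-\sum_\nu\frac{a_\nu\,e^{\Phi+iS_\nu}}{|x_\nu|\tau_\nu^2},\qquad
u_0=\curl\curl(xG),\qquad p_0=\Delta(x\cdot\nabla G-G).
\]
A direct computation gives
\[
u_0=\nabla(G+x\cdot\nabla G)-x\Delta G,\qquad-\Delta u_0+\nabla p_0=x\,\Delta^2G.
\]
By \eqref{eq:rule}, $u_0$ has the form required in \eqref{eq:ansatz}, and \eqref{eq:decay}
holds.

To compute the residual, we use on $U_\nu$ the variable $z=(x-x_\nu)/\ell_\nu$. Let $t$ and
$s$ be its components along $\er(x_\nu)$ and $\xi_\nu$. With
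$X=\nabla\Phi+i\tau_\nu\xi_\nu$, we have
\[
e^{-\Phi-iS_\nu}\Delta\,e^{\Phi+iS_\nu}=\Delta+2X\cdot\nabla+X\cdot X+\Delta\Phi.
\]
The Hessian of $\Phi$ at $x_\nu$ has the radial eigenvalue $-\alpha\ell_\nu^{-2}$ and the
double tangential eigenvalue $-(1-\alpha)\ell_\nu^{-2}$, for some $\alpha\in[0,1]$. Since
$X\cdot X=0$ at $x_\nu$, Taylor's formula and \eqref{eq:Phi} give
\begin{equation}\label{eq:P}
e^{-\Phi-iS_\nu}\Delta\,e^{\Phi+iS_\nu}=\frac{2\tau_\nu}{\ell_\nu}(P+P'),\qquad
P=-\partial_t+i\partial_s+\alpha t-i(1-\alpha)s.
\end{equation}
Here $P'$ is a second-order operator in $z$ whose coefficients, with all their derivatives,
are $O(R^2/(\tau\ell))$ for $|z|\leq2R_\nu$. Therefore \eqref{eq:ansatz} holds with the
radial vectors
\begin{equation}\label{eq:F}
F_\nu=-\frac{4x}{|x_\nu|\,\tau\ell_\nu^2}\,(P+P')^2a_\nu.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:stationary}, (a) and (b), for $N=3$]
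We use the four chosen vectors of each ball, with $a_\nu=\chi_0(z)$. Here
$\chi_0\in C_c^\infty(B(0,2))$ is nonnegative and equal to $1$ on $B(0,1)$. This is a system
of waves with $W\asymp1$, and $(P+P')^2a_\nu$ is bounded with all its $z$-derivatives.

In case (a), formula \eqref{eq:F} shows that the residual of $(u_0,p_0,0)$ is $O(e^\Phi)$,
and Proposition \ref{prop:zeros} applies with $b=0$. In case (b), it shows that
$F_\nu\in\Sym^0$. Proposition \ref{prop:drift} gives a bounded drift, and then Proposition
\ref{prop:zeros} applies.
\end{proof}

\subsection{A compactly supported solution}

In case (c), the previous amplitudes would lead to a drift of size $(1-r)^{-2}$, which is
not integrable. We replace them by amplitudes that almost solve $P^2a=0$ outside a thin set.

\begin{proof}[Proof of Theorem \ref{th:stationary} (c)]
Fix one doubled ball $U$. In Steps 1 and 2, $\tau$, $\ell$ and $R$ are evaluated at its
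center. Put $\varrho=\tau^{-1/200}$, so that $R=\varrho^{-8}$. Split the four chosen vectors
into two pairs. From each pair $(\xi,\xi')$ we construct three waves, with vectors $\xi$,
$\xi^\perp$ and $\xi'$, together with their opposites. Let $(z_1,z_2)$ be the components of
$z$ along $\xi$ and $\xi^\perp$.

For each of the three vectors, let $s$ be the corresponding component of $z$. For
$s_0\in\R$ and any function $g(z_1,z_2)$, formula \eqref{eq:P} gives
\begin{equation}\label{eq:free}
P(E_{s_0}g)=iE_{s_0}\partial_sg,\qquad\text{where}\quad
E_{s_0}=\exp\Big(it(\alpha s-s_0)+\tfrac12(s-s_0)^2\Big).
\end{equation}

\medskip\noindent\textbf{Step 1: a grid of bars and cells.}
Let $\chi\in C_c^\infty(-2,2)$ be equal to $1$ on $[-1,1]$. Let
$\chi_\varrho\in C_c^\infty(-1,1)$ be equal to $1$ on $[-1+\varrho,1-\varrho]$, with
derivatives of order $l$ of size $O(\varrho^{-l})$. Both take values in $[0,1]$. Put
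\[
g_0(z_1,z_2)=\varrho^{3z_1^2}\,\chi_\varrho(z_1)\,\chi(z_2/\varrho).
\]
We define three families of profiles.
\begin{itemize}
\item The \emph{horizontal bars} $g_0(z_1-j,z_2-k)$, for $(j,k)\in\Z^2$ with $j+k$ even,
use the vector $\xi$.
\item The \emph{vertical bars} $g_0(z_2-k,z_1-j)$, for $j+k$ odd, use the vector
$\xi^\perp$.
\item The \emph{cells} $\varrho^6\chi_\square$, one for each open unit square $\square$ of
the lattice $\Z^2$, use the vector $\xi'$. Here $\chi_\square$ is a cutoff at scale
$\varrho$, supported in $\square$ and equal to $1$ at distance at least $\varrho$ from
$\partial\square$.
\end{itemize}
Within each family the supports are disjoint. Multiply each profile by $E_{s_0}$, where
$s_0$ is the value of $s$ at its center, so that $|E_{s_0}|\asymp1$ on its support. Let
$A_1,A_2,A_3$ be the sums over the three families, and let $|A|=|A_1|+|A_2|+|A_3|$. Let
$\Sigma$ be the set where $z_1$ or $z_2$ is within $2\varrho$ of an integer. We claim that
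\begin{equation}\label{eq:grid}
|A|\geq c\varrho^6,\qquad|PA_m|\leq C\varrho^{-1},\qquad
|P^2A_m|\leq C\big((\log\tau)^21_\Sigma+\varrho\big)|A|.
\end{equation}

The key point is that each bar ends at the centers of two bars of the other family.
Consider the \emph{ends} $\{1-\varrho\leq|z_1|\leq1,\ |z_2|\leq2\varrho\}$ of the bar $g_0$.
There, one of the vertical bars centered at $(\pm1,0)$ is at least
$\varrho^{12\varrho^2}\geq c$. So $|A|\geq c$ on the ends of all the bars. Every other point
within $\varrho$ of a grid line lies where some bar is at least $\varrho^3$. At the
remaining points, some cell equals $\varrho^6$. This proves the first inequality. The second
one follows from \eqref{eq:free}.

For the third one, \eqref{eq:free} shows that a bar is differentiated only along its length.
We have
\[
|\partial_{z_1}^2g_0|\leq C(\log\tau)^2g_0+C\varrho^{3}\varrho^{-2}\,1_{\mathrm{ends}},
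\]
and $|A|\geq c$ on the ends. The second derivatives of a cell are $O(\varrho^4)$. They are
supported within $\varrho$ of the grid lines, where $|A|\geq c\varrho^3$. This proves
\eqref{eq:grid}.

\medskip\noindent\textbf{Step 2: the amplitudes.}
Take $a_m=\chi_0(z/R)A_m$. Its $z$-derivatives of order $l$ are $O(R^l)$. Since
$R/\ell\leq\tau^{3/5}$, condition (W1) holds. Every point of the shell lies where
$\chi_0(z/R)=1$ for some ball, and each of the two pairs of that ball provides an amplitude
of size at least $c\varrho^6\geq c\tau^{-1/30}$. So (W2) holds, and $W\geq c\varrho^6$.

By \eqref{eq:grid}, the commutator of $P^2$ with $\chi_0(z/R)$, applied to $A_m$, is
$O(R^{-1}\varrho^{-1})=O(\varrho^7)$. The terms of $(P+P')^2a_m$ which contain $P'$ are
\[
O\Big(\frac{R^5}{\tau\ell}+\frac{R^8}{(\tau\ell)^2}\Big)=O(\tau^{-1/4})=O(\varrho^7).
\]
Both are $O(\varrho W)$. Hence \eqref{eq:F} and \eqref{eq:grid} give, for the three waves,
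\begin{equation}\label{eq:Fsparse}
|F_\nu|\leq C(\log\tau)^2\big((\log\tau)^21_\Sigma+\varrho\big)W
\leq C\big((\log\tau)^41_\Sigma+1\big)W.
\end{equation}
By the same formulas, the $z$-derivatives of order $l$ of $(P+P')^2a_m$ are
$O(\varrho^{-2}R^l)$. As $\varrho^{-2}(\log\tau)^2\leq\tau^{1/30}$, we get
$F_\nu\in\Sym^{1/30}$.

\medskip\noindent\textbf{Step 3: conclusion.}
Apply Propositions \ref{prop:drift} and \ref{prop:zeros}, and call the result $(u,p,b)$. For
each pair of each ball $U$, we have $|\Sigma\cap U|\leq C\varrho|U|$. By
\eqref{eq:driftbound}, \eqref{eq:Fsparse} and the bounded overlap, for every $q<\infty$,
\[
\int_{r<1}|b|^q\,dx\leq C_q+C_q\sum_\nu(\log\tau_\nu)^{4q}\,\tau_\nu^{-1/200}\,|U_\nu|
<+\infty.
\]
Extend $u$, $p$, $b$ and $V$ by zero. By \eqref{eq:decay}, $u$ is $C^1$ and $p$ is
continuous, so the first equation of \eqref{eq:stationary} holds across the unit sphere in
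the sense of distributions. Near this sphere, $b$ is the divergence of an antisymmetric
matrix which tends to zero as $r\to1$. Hence $\dive b=0$ in $\R^3$.
\end{proof}

\subsection{Consequences for controllability}

After a translation, we may assume that $B(0,3d)\subset\Omega\setminus\overline\omega$ for
some $d>0$. If $(u,p,b,V)$ solves \eqref{eq:stationary} and $L>0$, so does
\[
u_L=u(L\,\cdot),\qquad p_L=Lp(L\,\cdot),\qquad b_L=Lb(L\,\cdot),\qquad
V_L=L^2V(L\,\cdot).
\]

\begin{proof}[Proof of Theorem \ref{th:Lq}]
Take the solution of case (c) and $L=1/d$. Consider \eqref{eq:oseen} with the drift $-b_L$
and with $Q=V_L^*$. This system is well posed in the energy space, because the drift defines
a bounded skew-symmetric form on $H_0^1$. Testing it with $u_L$, which vanishes on $\omega$,
we see that $\int_\Omega y(t)\cdot u_L\,dx$ is constant in time for every control. Since
$u_L\in\mathcal H\setminus\{0\}$, the theorem follows.
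\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cost}, (ii) and (iii)]
Take the solution of case (a) or (b). For $L$ large, define
\[
(B_ky)^{(i)}=-b_{L,k}\sum_jd_{i,j}y^{(j)},\qquad(Qy)^{(i)}=V_L^*\sum_jd_{i,j}y^{(j)}.
\]
Then $\norm{B}_\infty\leq CL$ and $\norm{Q}_\infty\leq CL^2$, with $B=0$ in case (a). Let
\[
\varepsilon_L=\sup_{|x|\geq dL}\big(|u|+|\nabla u|+|p|\big).
\]
Let $\chi\in C_c^\infty(B(0,2d))$ be equal to $1$ near $\overline{B(0,d)}$. We correct the
divergence of $\chi u_L$ by the Bogovski\u{\i} operator of the annulus $\{d<r<2d\}$. This
is a right inverse of the divergence, bounded from the functions of $H^1_0$ with zero mean
to $H^2_0$, see \cite[Section III.3]{Gal11}. We obtain a divergence-free field $\tilde u$,
supported in $\overline{B(0,2d)}$ and equal to $u_L$ on $B(0,d)$, such that
\[
\norm{\tilde u}_{L^2}\geq cL^{-N/2},\qquad
\norm{-\Delta\tilde u+\nabla(\chi p_L)+(b_L\cdot\nabla)\tilde u+V_L\tilde u}_{L^2}
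\leq CL^3\varepsilon_L.
\]
Let $T\leq1$, and let $v$ drive $y_0=(\tilde u,0,\dots,0)$ to zero at time $T$. Testing the
equation for $y^{(1)}$ with $\tilde u$ and using the energy estimate for $y$, we get
\[
\norm{\tilde u}_{L^2}^2\leq CL^3\varepsilon_L\sup_{t\leq T}\norm{y(t)}_{L^2}
\leq CL^3\varepsilon_Le^{CL^2T}\big(\norm{\tilde u}_{L^2}+\norm{v}_{L^2}\big).
\]
Therefore
\begin{equation}\label{eq:lower}
1\leq CL^5e^{CL^2T}\varepsilon_L\big(1+\cost(T)\big).
\end{equation}
In case (a), $\varepsilon_L\leq Ce^{-d^2L^2/2}$. This gives (ii), with $T_0$ small and
$L=c\sqrt M$. In case (b), $\varepsilon_L\leq C\exp(-e^{dL}/2)$. This gives (iii), with
$L=cK$.
\end{proof}

\begin{rmk}\label{rmk:decay}
The proof of \eqref{eq:lower} applies to every solution of \eqref{eq:stationary} with
$u\in C^1$, $u\not\equiv0$, $p\in C^0$ and bounded coefficients. Together with
\eqref{eq:upper} for $n=1$, it gives $\varepsilon_L\geq\exp(-e^{CL})$ for large $L$, and
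$\varepsilon_L\geq e^{-CL^2}$ if $b=0$.
\end{rmk}

\section{Null-controllability and upper bound for the cost}\label{sec:upper}

We now prove Theorem \ref{th:cost} (i). The notation is independent of Section
\ref{sec:lower}. Since the cost does not increase with $T$, we assume $T\leq1$. After
reversing time, the solutions of the adjoint system satisfy
\begin{equation}\label{eq:adjoint}
\partial_t\varphi+D^*(-\Delta\varphi+\nabla q)=f,\quad\dive\varphi^{(i)}=0,\quad
\varphi_{|\partial\Omega}=0,\qquad|f|\leq K|\nabla\varphi|+M|\varphi|.
\end{equation}
By duality, we have to bound $\norm{\varphi(T)}_{L^2(\Omega)}$ by the right-hand side of
\eqref{eq:upper} times $\norm{\varphi}_{L^2((0,T)\times\omega)}$.

\subsection{Carleman estimates with a convexified boundary layer}

Fix balls $\omega_0\Subset\omega_1\Subset\omega$. By \cite{FI96}, there is
$\psi\in C^\infty(\overline\Omega)$ with $0<\psi\leq1$ in $\Omega$, $\psi=0$ on
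$\partial\Omega$, and $\nabla\psi\neq0$ in $\overline\Omega\setminus\omega_0$. Take large
parameters $A$, $\lambda_0$ and $\tau\geq A\lambda_0$, and put $\delta=A/\tau$. Define
\[
\lambda(s)=\lambda_0+\frac{\delta}{(s+\delta)^2},\qquad\mu(s)=\tau\exp\int_0^s\lambda,
\qquad\Phi(s)=\int_0^s\mu,\qquad\kappa=\lambda\mu=\Phi''.
\]
These functions are always evaluated at $s=\psi(x)$. With $E=e^{\lambda_0+1}$, we have
\[
\tau\leq\mu\leq E\tau,\qquad\tau\psi\leq\Phi\leq E\tau,\qquad\kappa\leq2\mu^2/A.
\]
Moreover $|\lambda'|\leq2\delta^{-1/2}\lambda^{3/2}$ and
$|\lambda''|\leq6\delta^{-1}\lambda^2$. It follows that every function
$g=\lambda^\alpha\mu^\beta$ with $|\alpha|,|\beta|\leq2$ satisfies
\begin{equation}\label{eq:slow}
|\nabla^jg|\leq Cg\,(\kappa/A)^{j/2},\qquad j=1,2.
\end{equation}
Here and below, $c$ and $C$ do not depend on $A$, $\lambda_0$, $\tau$, $T$, $K$ or $M$.

Let $\chi(t)$ be smooth and bounded on $\R$, with $|\chi'|\leq\tau^2$ and
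$|\chi''|\leq\tau^3$. We write $\norm{\cdot}$ for the norm of $L^2(\R\times\Omega)$, and
$\norm{u}_*=\|e^{\Phi+\chi}u\|$. Let $\mathcal L=\epsilon\partial_t-\Delta$, where the fixed
complex number $\epsilon=\epsilon_1+i\epsilon_2$ either vanishes or has $\epsilon_1>0$. When
$\epsilon=0$, the factor $\epsilon^{-1}$ below is to be read as $1$.

\begin{lemma}\label{lem:L2}
If $A$ and $\lambda_0$ are large enough and $g$ is as above, then
\[
\big\|g\kappa^{1/2}(\mu|u|+|\nabla u|)\big\|_*\leq C\norm{g\mathcal Lu}_*
\]
whenever $u,\mathcal Lu\in L^2(\R\times\Omega)$ and $u$ vanishes for $x$ outside a compact
subset of $\Omega\setminus\overline{\omega_0}$.
\end{lemma}

\begin{proof}
By density, we may take $u$ smooth and compactly supported. Let first $g=1$, and put
$w=e^{\Phi+\chi}u$. Then $e^{\Phi+\chi}\mathcal Lu=Pw$, where $P$ is the sum of a symmetric
and a skew-symmetric operator:
\[
P_1=i\epsilon_2\partial_t-\epsilon_1\chi'-\Delta-|\nabla\Phi|^2,\qquad
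P_2=\epsilon_1\partial_t-i\epsilon_2\chi'+2\nabla\Phi\cdot\nabla+\Delta\Phi.
\]
Hence
\[
\norm{Pw}^2\geq([P_1,P_2]w,w)=\int4\nabla^2\Phi(\nabla w,\nabla\bar w)
+\big(4\nabla^2\Phi(\nabla\Phi,\nabla\Phi)-\Delta^2\Phi+|\epsilon|^2\chi''\big)|w|^2.
\]
We have $\nabla^2\Phi=\kappa\nabla\psi\otimes\nabla\psi+\mu\nabla^2\psi$, and
$|\Delta^2\Phi|\leq C\kappa\mu^2/A$ by \eqref{eq:slow}. So, for $A$ and $\lambda_0$ large,
\[
\int\kappa\mu^2|w|^2\leq C\norm{Pw}^2+C\int\mu|\nabla w|^2.
\]
On the other hand, taking the real part of $(\epsilon^{-1}Pw,\kappa w)$ gives
\[
\int\kappa|\nabla w|^2\leq C\norm{Pw}^2+C\int\kappa\mu^2|w|^2.
\]
Since $\mu\leq\kappa/\lambda_0$, these two inequalities prove the case $g=1$. In general, we
apply this case to $gu$. By \eqref{eq:slow}, the terms containing derivatives of $g$ are
absorbed when $A$ is large.
\end{proof}

Let $\Sigma=\omega_1\cup\{\psi<3/\tau\}$. The next estimate needs no boundary condition.

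\begin{lemma}\label{lem:H-1}
Let $g=1$ or $g=\kappa^{1/2}$. Suppose that $u\in L^2(\R;H^1(\Omega))$ and
$F\in L^2(\R\times\Omega)^N$ have compact support in time and satisfy $\mathcal Lu=\dive F$.
Then
\[
\big\|g\kappa^{1/2}\big(|u|+\mu^{-1}1_{\Omega\setminus\Sigma}|\nabla u|\big)\big\|_*
\leq C\mathcal N,\qquad\text{where}\quad\mathcal N=\norm{gF}_*+\norm{g\mu1_\Sigma u}_*.
\]
\end{lemma}

\begin{proof}
Take $\eta,\tilde\eta\in C_c^\infty(\Omega\setminus\overline{\omega_0})$, with derivatives
of order $j$ of size $O(\tau^j)$, such that $\eta=1$ on $\Omega\setminus\Sigma$ and
$\tilde\eta=1$ near the support of $\eta$. Then
\[
\mathcal L(\eta u)=\dive F_1+F_0,\qquad F_1=\eta F-2u\nabla\eta,\qquad
F_0=u\Delta\eta-F\cdot\nabla\eta,
\]
and $\norm{gF_1}_*+\|g\mu^{-1}F_0\|_*\leq C\mathcal N$. Let $u_1\in L^2(\R;H_0^1(\Omega))$
solve
\[
(\mathcal L+C_*\mu^2)u_1=\dive F_1+F_0,
\]
where $C_*$ is a large fixed constant. Multiplying by
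$\epsilon^{-1}g^2e^{2\Phi+2\chi}\bar u_1$ and taking real parts, we get
\[
\norm{g(\mu|u_1|+|\nabla u_1|)}_*\leq C\mathcal N.
\]
The function $u_2=\eta u-\tilde\eta u_1$ satisfies
\[
\mathcal Lu_2=C_*\mu^2\tilde\eta u_1+2\nabla\tilde\eta\cdot\nabla u_1+u_1\Delta\tilde\eta.
\]
Lemma \ref{lem:L2}, with $g/\mu$ in place of $g$, gives
$\|g\kappa^{1/2}(|u_2|+\mu^{-1}|\nabla u_2|)\|_*\leq C\mathcal N$. Since
$\kappa^{1/2}\leq\mu$, the contributions of $\tilde\eta u_1$ and $(1-\eta)u$ to the desired
estimate are also bounded by $C\mathcal N$.
\end{proof}

\subsection{The observability inequality}

\begin{proof}[Proof of Theorem \ref{th:cost} (i)]
We take
\[
\lambda_0=C_0(1+K),\qquad\tau\geq C_1E\,(1/T+M),\qquad\chi(t)=-10E\tau\cos^2(\pi t/T).
\]
The large constant $C_0$, a small constant $\gamma$ and the large constant $A$ are fixed
below, in this order. Then $C_1$ is taken so large that $\tau\geq A\lambda_0$,
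$|\chi''|\leq\tau^3$ and
\begin{equation}\label{eq:gamma}
\norm{\chi'}_\infty+K^2+M\leq\gamma^2\delta^{-2}.
\end{equation}
Let $\theta\in C_c^\infty(0,T)$ be equal to $1$ on $[T/4,3T/4]$, with $0\leq\theta\leq1$ and
$|\theta'|\leq C/T$. The function $y=\theta\varphi$, extended by zero, solves
\eqref{eq:adjoint} with the source $\theta f+\theta'\varphi$. By maximal regularity,
$y\in L^2(\R;H^2(\Omega))$.

\medskip\noindent\textbf{Step 1: the vorticity.}
Let $w=\nabla y-(\nabla y)^T$, computed for each of the $n$ velocities. After diagonalizing
$D^*$, each component of $w$ satisfies an equation $\mathcal Lu=\dive F$. Here
$\epsilon^{-1}$ is an eigenvalue of $D^*$, and $|F|\leq C|\theta f+\theta'\varphi|$. We also
have $\Delta y=\dive w$. Apply Lemma \ref{lem:H-1} to $w$ with $g=1$, and to $y$ with
$g=\kappa^{1/2}$ and $\epsilon=0$. This gives
\[
\norm{\kappa y}_*+\norm{\lambda\nabla y}_*\leq C\norm{\theta f+\theta'\varphi}_*
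+C\big\|1_\Sigma(\mu^2|y|+\mu|\nabla y|)\big\|_*.
\]
Since $\lambda\geq C_0K$ and $\kappa\geq C_0M$, the term $\theta f$ is absorbed for $C_0$
large.

\medskip\noindent\textbf{Step 2: the boundary layer.}
Let $X=\norm{e^\chi\nabla y}$ and $Y=\norm{e^\chi y}$. On $\{\psi<3/\tau\}$ we have
$\mu\leq C\tau$ and $\Phi\leq C$. By Hardy's inequality, this part of $\Sigma$ contributes
at most $C\tau X$.

Multiplying the equation of $y$ by $e^{2\chi}y$ and using \eqref{eq:gamma}, we find
\[
X\leq C\gamma\delta^{-1}Y+C\gamma^{-1}\delta\norm{e^\chi\theta'\varphi}.
\]
Hardy's inequality also gives $Y\leq C\delta X+\|e^\chi1_{\{\psi>\delta\}}y\|$. Fixing
$\gamma$ small, we obtain
\[
\tau X\leq C\tau\delta^{-1}\big\|e^\chi1_{\{\psi>\delta\}}y\big\|
+CA\norm{\theta'\varphi}_*.
\]
For $\psi>\delta$, the choice of $\lambda$ ensures that
\[
\kappa e^\Phi\geq\frac{\tau\delta}{4\psi^2}\,e^{A\psi/\delta}
\geq\frac{A^2}{8}\,\tau\delta^{-1}.
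\]
So $\tau X\leq CA^{-2}\norm{\kappa y}_*+CA\norm{\theta'\varphi}_*$. We fix $A$ large, and
from now on the constants may depend on it. We have proved that
\begin{equation}\label{eq:carleman}
\norm{\kappa y}_*\leq C\norm{\theta'\varphi}_*
+C(E\tau)^2e^{E\tau}\norm{y}_{L^2(\R;H^1(\omega_1))}.
\end{equation}

\medskip\noindent\textbf{Step 3: an approximate observability inequality.}
Write $m(t)=\norm{\varphi(t)}_{L^2(\Omega)}$ and
$\mathcal I=\norm{\varphi}_{L^2((0,T)\times\omega)}$. For $C_1$ large, the energy estimate
and maximal regularity give
\[
m(t')\leq e^\tau m(t)\quad(0\leq t\leq t'\leq T),\qquad
\norm{y}_{L^2(\R;H^2(\Omega))}\leq e^\tau m(0).
\]
We have $\chi\geq-\tau$ for $|t-T/2|\leq T/(10\sqrt E)$. So the left-hand side of
\eqref{eq:carleman} is at least $e^{-2\tau}m(T)$. On the support of $\theta'$ we have
$\Phi+\chi\leq-4E\tau$. By interpolation, the last norm in \eqref{eq:carleman} is at most
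$C(e^\tau m(0)\mathcal I)^{1/2}$. Setting $\sigma=E\tau\geq7\tau$, we obtain
\begin{equation}\label{eq:approx}
m(T)\leq e^{-3\sigma}m(0)+e^{2\sigma}\big(m(0)\mathcal I\big)^{1/2}
\leq e^{-2\sigma}m(0)+e^{7\sigma}\mathcal I
\end{equation}
for every $\sigma\geq C_1E^2(1/T+M)$.

\medskip\noindent\textbf{Step 4: telescoping.}
Let $t_j=(4/5)^jT$ and $\sigma_j=5C_1E^2(1/T+M)(5/4)^j$. Inequality \eqref{eq:approx} holds
on each interval $(t_{j+1},t_j)$ with $\sigma=\sigma_j$. Since $10\sigma_j=8\sigma_{j+1}$,
it gives
\[
e^{-8\sigma_j}m(t_j)-e^{-8\sigma_{j+1}}m(t_{j+1})\leq e^{-\sigma_j}\mathcal I.
\]
Summing over $j\geq0$, we get $m(T)\leq Ce^{8\sigma_0}\mathcal I$. As $E\leq Ce^{CK}$, this
proves \eqref{eq:upper}.
\end{proof}

\end{document}
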